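\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\sk}[1]{[#1]_{\times}}
\newcommand{\Ups}{\boldsymbol{\Upsilon}}
\newcommand{\I}{\mathbf{I}_{3}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\tR}{\tilde{R}}
\newcommand{\hR}{\hat{R}}
\newcommand{\tb}{\tilde{b}}
\newcommand{\p}{{\rm p}}
\newcommand{\lam}{\underline{\lambda}}

\begin{document}

\title{Landmark and IMU Based SLAM with Velocity Bias: A Short Proof of Systematic Convergence on Bounded Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An observer for Simultaneous Localization and Mapping (SLAM) has to recover a pose and a map, often from biased velocity readings. Hashim and Eltoukhy designed such an observer with prescribed performance, using landmarks and an inertial measurement unit (IMU). This work gives a short, self-contained proof of their convergence theorem. The setting is theirs: fixed landmarks, noise-free measurements, constant bias, bounded continuous velocities, arbitrary positive scalar gains, initial errors inside the performance bounds, and an initial attitude error other than a half-turn. All five conclusions are proved whenever the robot's trajectory is bounded. This condition is absent from the original statement, but its first conclusion forces it. The proof consists of three scalar differential inequalities and needs no Barbalat lemma, rank condition, or imported attitude estimate. It also shows that the convergence is exponential and that one landmark suffices. On unbounded trajectories, the attitude and landmark errors are shown to still vanish, while the bias error need not.
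\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{robot} without access to absolute positioning must build a map and locate itself in that map at the same time. This task is known as Simultaneous Localization and Mapping (SLAM). Nonlinear observers address it directly on the Lie group that carries the pose, and their main attraction is that their convergence can be proved. Bias in the velocity readings makes such proofs harder. The error dynamics become time-varying, and the usual Lyapunov function has no dissipation in the bias error.

Observers with bias compensation are available for attitude \cite{mahony2008,grip2012}, for pose \cite{wang2018}, and on general Lie groups \cite{khosravian2015}. The prescribed performance functions (PPF) of Bechlioulis and Rovithakis \cite{bechlioulis2008} confine an error between shrinking bounds, and have been applied to attitude filters \cite{hashim2019} and to SLAM \cite{hashim2020}. Hashim and Eltoukhy \cite{source} combined PPF with landmark and inertial measurement unit (IMU) data. Their main result, \cite[Theorem 1]{source}, asserts that all closed-loop signals are bounded and that the attitude, landmark, and bias errors vanish.

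The argument in \cite{source} is the only earlier one that we know for this observer. It derives the error dynamics through the adjoint action of $\mathbb{SE}(3)$, imports an attitude inequality, and differentiates a Lyapunov function. It then treats the bias through limits of derivatives, the rank of a $3n\times6$ matrix, and Barbalat's lemma. Several of these steps need further justification (see Remark \ref{rem:compare}).

The present proof replaces the whole limiting argument by one cross term in the Lyapunov function. Cross terms are a standard device in mechanics and adaptive control \cite{koditschek1988,malisoff2009,loria2019}. The closest uses are the exponential stability proofs of Grip \emph{et al.} \cite{grip2012} for attitude and of Wang and Tayebi \cite{wang2018} for pose with known landmarks. Keeping the attitude error away from half-turns by letting the correction dominate a bounded bias error is also an idea found in \cite{grip2012}, and gains that grow near half-turns are studied in \cite{zlotnik2016,berkane2016}. The energy function used below is that of \cite{source} with different weights. The contributions, all under the measurement model and initial conditions of \cite{source}, are as follows:
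\begin{enumerate}
\item[1)] The five conclusions of \cite[Theorem 1]{source} are derived from three scalar inequalities, for all positive scalar gains and every bounded robot trajectory. The first conclusion cannot hold on any other trajectory.
\item[2)] On bounded trajectories, the same proof gives exponential convergence for any number $n\geq1$ of landmarks in any arrangement.
\item[3)] On unbounded trajectories, the three conclusions on attitude and landmark errors are proved, and the conclusion on the bias is disproved by an example.
\end{enumerate}

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:problem} describes the measurements and the errors. Section \ref{sec:observer} recalls the observer and proves the theorem. Section \ref{sec:unbounded}, which that proof does not use, treats unbounded trajectories. Section \ref{sec:conclusion} concludes.

\section{Preliminaries\label{sec:prelim}}

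The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. For signals, $f=O(g)$ means that $\|f(t)\|\leq Cg(t)$ for all $t\geq0$, where $C$ may depend on the solution but not on $t$. For nonnegative signals, $f\asymp g$ means $f=O(g)$ and $g=O(f)$.

Let $\mathbb{SO}(3)$ be the rotation group and let $\sk{a}b=a\times b$. The linear map $\Ups:\mathbb{R}^{3\times3}\to\mathbb{R}^{3}$ is defined by $\sk{\Ups(X)}=\frac{1}{2}(X-X^{\top})$. For $a\in\mathbb{R}^{3}$ and $R\in\mathbb{SO}(3)$,
\begin{gather}
\sk{Ra}=R\sk{a}R^{\top},\qquad\sk{a}^{2}=aa^{\top}-\|a\|^{2}\I,\label{eq:skew}\\
\Tr\{\sk{a}X\}=-2a^{\top}\Ups(X).\label{eq:trace}
\end{gather}
A rotation $\tR$ with angle $\theta\in[0,\pi]$ and unit axis $u$ is given by Rodrigues' formula
\begin{equation}
\tR=\I+\sin\theta\,\sk{u}+(1-\cos\theta)\sk{u}^{2}.\label{eq:rod}
\end{equation}
In particular, $\Tr\{\tR\}=1+2\cos\theta$, $\Ups(\tR)=u\sin\theta$, and $\|\tR-\I\|^{2}=2(1-\cos\theta)$.

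\section{SLAM Problem\label{sec:problem}}

\subsection{Kinematics and Available Measurements}

A robot with attitude $R\in\mathbb{SO}(3)$ and position $P\in\mathbb{R}^{3}$ moves among fixed landmarks $\p_{1},\ldots,\p_{n}\in\mathbb{R}^{3}$, $n\geq1$, according to
\begin{equation}
\dot{R}=R\sk{\Omega},\qquad\dot{P}=RV.\label{eq:true}
\end{equation}
As in \cite{source}, the velocities $\Omega$ and $V$ are continuous and bounded, and the measurements are
\begin{equation}
\begin{aligned}
\Omega_{m}&=\Omega+b_{\Omega}, & V_{m}&=V+b_{V},\\
y_{i}&=R^{\top}(\p_{i}-P), & \upsilon_{j}^{a}&=R^{\top}\upsilon_{j}^{r}.
\end{aligned}\label{eq:meas}
\end{equation}
Here $b_{U}=[b_{\Omega}^{\top},b_{V}^{\top}]^{\top}$ is an unknown constant and the $\upsilon_{j}^{r}$ are known constant unit vectors. Note that
\begin{equation}
\dot{y}_{i}=-\sk{\Omega}y_{i}-V.\label{eq:ydot}
\end{equation}

\subsection{Error Criteria}

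Given estimates $\hR$, $\hat{P}$, $\hat{\p}_{i}$, and $\hat{b}_{U}$, the errors are $\tR=\hR R^{\top}$, $\tilde{P}=\hat{P}-\tR P$, $\tb_{U}=b_{U}-\hat{b}_{U}=[\tb_{\Omega}^{\top},\tb_{V}^{\top}]^{\top}$, and
\begin{equation}
e_{i}=\hat{\p}_{i}-\hR y_{i}-\hat{P}=\hat{\p}_{i}-\tR\p_{i}-\tilde{P}.\label{eq:ei}
\end{equation}

\begin{assum}\label{as:bounded}
The true position $P(t)$ is bounded.
\end{assum}

\begin{rem}\label{rem:necessary}
Assumption \ref{as:bounded} is explicit in \cite{wang2018,khosravian2015} but is not stated in \cite{source}. It excludes no case in which the theorem of \cite{source} is true. That theorem asserts that all closed-loop signals are bounded, and this implies Assumption \ref{as:bounded}, since $\|\p_{1}-P\|=\|y_{1}\|=\|\hat{\p}_{1}-\hat{P}-e_{1}\|$.
\end{rem}

\subsection{IMU Setup}

Let $M=\sum_{j}s_{j}\upsilon_{j}^{r}(\upsilon_{j}^{r})^{\top}$ with $s_{j}\geq0$. As in \cite{source}, $M$ has rank $3$ and trace $3$. Hence $\breve{\mathbf{M}}=\Tr\{M\}\I-M$ has smallest eigenvalue $\lam>0$. Define
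\begin{gather*}
e_{\tR}=\tfrac{1}{4}\Tr\{(\I-\tR)M\},\qquad\Ups_{M}=\Ups(\tR M),\\
\tau_{R}=\lam(1+\Tr\{\tR\})=2\lam(1+\cos\theta),
\end{gather*}
where $\theta$ and $u$ denote, from now on, the angle and axis of the attitude error. These three quantities are computable, because $\tR M=\hR\sum_{j}s_{j}\upsilon_{j}^{a}(\upsilon_{j}^{r})^{\top}$.

\begin{lem}\label{lem:angle}
Let $m=u^{\top}\breve{\mathbf{M}}u\geq\lam$. Then
\begin{equation}
e_{\tR}=\frac{m}{4}(1-\cos\theta),\qquad u^{\top}\Ups_{M}=\frac{m}{2}\sin\theta.\label{eq:angle}
\end{equation}
\end{lem}
\begin{proof}
Insert \eqref{eq:rod} into $e_{\tR}$ and into $u^{\top}\Ups_{M}=-\frac{1}{2}\Tr\{\sk{u}\tR M\}$. Odd powers of $\sk{u}$ are skew-symmetric and contribute nothing, while $\Tr\{\sk{u}^{2}M\}=-m$ by \eqref{eq:skew}.
\end{proof}

The inequality imported in \cite[Lemma 1]{source} now takes one line:
\begin{equation}
\|\Ups_{M}\|^{2}\geq(u^{\top}\Ups_{M})^{2}=m(1+\cos\theta)e_{\tR}\geq\tfrac{1}{2}\tau_{R}e_{\tR}.\label{eq:cs}
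\end{equation}

\begin{defn}
The set of half-turns is $\mathcal{U}_{s}=\{\tR\in\mathbb{SO}(3)\,|\,\Tr\{\tR\}=-1\}$. It is the set on which $\theta=\pi$, or equivalently $\tau_{R}=0$.
\end{defn}

\section{Nonlinear Observer with Systematic Convergence\label{sec:observer}}

\subsection{Systematic Convergence}

Let the index $\star$ stand for $\tR$ or for a pair $(i,k)$, where $e_{i,k}$ is the $k$th entry of $e_{i}$. Each scalar error is assigned a constant $\delta_{\star}>0$ (written $\underline{\delta}_{\star}=\bar{\delta}_{\star}$ in \cite{source}) and a PPF
\[
\xi_{\star}(t)=(\xi_{\star}^{0}-\xi_{\star}^{\infty})\exp(-\ell_{\star}t)+\xi_{\star}^{\infty}
\]
with $\xi_{\star}^{0}\geq\xi_{\star}^{\infty}>0$ and $\ell_{\star}>0$. The transformed error
\[
E_{\star}=\frac{1}{2}\ln\frac{\delta_{\star}+e_{\star}/\xi_{\star}}{\delta_{\star}-e_{\star}/\xi_{\star}}
\]
is defined and finite exactly when $|e_{\star}|<\delta_{\star}\xi_{\star}$. Equivalently, $e_{\star}=\delta_{\star}\xi_{\star}\tanh E_{\star}$, and so
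\begin{equation}
\dot{E}_{\star}=\Lambda_{\star}(\dot{e}_{\star}-\mu_{\star}e_{\star}),\qquad\Lambda_{\star}=\frac{\cosh^{2}E_{\star}}{\delta_{\star}\xi_{\star}},\label{eq:Edot}
\end{equation}
where $\mu_{\star}=\dot{\xi}_{\star}/\xi_{\star}\in[-\ell_{\star},0]$. With $d=\max_{\star}\delta_{\star}\xi_{\star}^{0}$ and $\ell=\min_{\star}\ell_{\star}$, these formulas give
\begin{equation}
\Lambda_{\star}\geq\frac{1}{d},\quad|E_{\star}|\geq\frac{|e_{\star}|}{d},\quad|\mu_{\star}e_{\star}|\leq d\,\ell_{\star}\exp(-\ell t).\label{eq:ppf}
\end{equation}
If $E_{\star}$ is bounded, then also $\Lambda_{\star}=O(1)$ and $|E_{\star}|\asymp|e_{\star}|$. Since $e_{\tR}\geq0$, one has $E_{\tR}\geq0$. The entries $E_{i,k}$ form a vector $E_{i}$, and the entries $\Lambda_{i,k}$ and $\mu_{i,k}$ form diagonal matrices $\Lambda_{i}$ and $\mu_{i}$.

\subsection{Nonlinear Observer and Its Convergence}

Introduce the abbreviations
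\[
z_{i}=\Lambda_{i}E_{i},\quad\bar{z}=\sum_{i=1}^{n}\frac{z_{i}}{\alpha_{i}},\quad\kappa=k_{w}\Lambda_{\tR}-4\mu_{\tR}\geq\frac{k_{w}}{d}.
\]
The observer of \cite{source} then reads
\begin{equation}
\left\{\begin{aligned}
\dot{\hR}&=\hR\sk{\Omega_{m}-\hat{b}_{\Omega}-W_{\Omega}}\\
\dot{\hat{P}}&=\hR(V_{m}-\hat{b}_{V}-W_{V})\\
\dot{\hat{\p}}_{i}&=-k_{1}z_{i}+\hR\sk{y_{i}}W_{\Omega}\\
\dot{\hat{b}}_{\Omega}&=\frac{\Gamma_{1}}{2}\Lambda_{\tR}\hR^{\top}\Ups_{M}-\sum_{i=1}^{n}\frac{\Gamma_{2}}{\alpha_{i}}\sk{y_{i}}\hR^{\top}z_{i}\\
\dot{\hat{b}}_{V}&=-\Gamma_{2}\hR^{\top}\bar{z}\\
W_{\Omega}&=\frac{\kappa}{\tau_{R}}\hR^{\top}\Ups_{M},\qquad W_{V}=-k_{2}\hR^{\top}\bar{z}
\end{aligned}\right.\label{eq:observer}
\end{equation}
where the gains $k_{1},k_{2},k_{w},\Gamma_{1},\Gamma_{2},\alpha_{i}$ are arbitrary positive constants. Write $W_{U}=[W_{\Omega}^{\top},W_{V}^{\top}]^{\top}$.

\begin{thm}\label{thm:main}
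Let the observer \eqref{eq:observer} be driven by \eqref{eq:true} and \eqref{eq:meas}, and let Assumption \ref{as:bounded} hold. Suppose that every $E_{\star}(0)$ is finite and that $\tR(0)\notin\mathcal{U}_{s}$. Then the solution exists and satisfies $|e_{\star}|<\delta_{\star}\xi_{\star}$ for all $t\geq0$, and
\begin{enumerate}
\item[1)] all closed-loop signals are bounded;
\item[2)] $(E_{\tR},E_{1},\ldots,E_{n})\to0$;
\item[3)] $(e_{\tR},e_{1},\ldots,e_{n})\to0$;
\item[4)] $\tR\to\I$;
\item[5)] $\tb_{U}\to0$.
\end{enumerate}
Moreover, $\hat{\p}_{i}$ and $\tilde{P}$ tend to constants. All these limits are approached exponentially, at a rate that may depend on the solution.
\end{thm}

\begin{proof}
On the open domain where $|e_{\star}|<\delta_{\star}\xi_{\star}$ for all $\star$ and $\theta<\pi$, the right side of \eqref{eq:observer} is smooth in the state and continuous in time. Consider the maximal solution in this domain. Differentiating $\tR=\hR R^{\top}$ and \eqref{eq:ei}, with \eqref{eq:skew} and \eqref{eq:ydot}, gives
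\begin{align}
\dot{\tR}&=\sk{\omega}\tR,\qquad\omega=\hR\tb_{\Omega}-\frac{\kappa}{\tau_{R}}\Ups_{M},\label{eq:Rdot}\\
\dot{e}_{i}&=\hR(\sk{y_{i}}\tb_{\Omega}-\tb_{V})-k_{1}z_{i}-k_{2}\bar{z}.\label{eq:edot}
\end{align}
Let $\rho=(e_{\tR}+\sum_{i}\|e_{i}\|^{2})^{1/2}$ be the size of the measured error.

\emph{Step 1 (the energy is bounded).} Define
\begin{equation}
H=\Gamma_{1}E_{\tR}+\sum_{i=1}^{n}\frac{\Gamma_{2}}{2\alpha_{i}}\|E_{i}\|^{2}+\frac{1}{2}\|\tb_{U}\|^{2}.\label{eq:H}
\end{equation}
By \eqref{eq:trace}, $\dot{e}_{\tR}=\frac{1}{2}\Ups_{M}^{\top}\omega$. Hence \eqref{eq:cs}, \eqref{eq:Edot}, and \eqref{eq:observer} yield
\begin{align*}
\dot{E}_{\tR}&\leq\tfrac{1}{2}\Lambda_{\tR}\Ups_{M}^{\top}\hR\tb_{\Omega}-\tfrac{1}{4}k_{w}\Lambda_{\tR}^{2}e_{\tR},\\
E_{i}^{\top}\dot{E}_{i}&=z_{i}^{\top}(\dot{e}_{i}-\mu_{i}e_{i}),\\
\tb_{U}^{\top}\dot{\tb}_{U}&=-\tfrac{1}{2}\Gamma_{1}\Lambda_{\tR}\Ups_{M}^{\top}\hR\tb_{\Omega}\\
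&\quad-\sum_{i}\frac{\Gamma_{2}}{\alpha_{i}}z_{i}^{\top}\hR(\sk{y_{i}}\tb_{\Omega}-\tb_{V}).
\end{align*}
In view of \eqref{eq:edot}, the bias terms cancel in $\dot{H}$. Dropping the term $-\Gamma_{2}k_{2}\|\bar{z}\|^{2}$ leaves
\[
\dot{H}\leq-\frac{\Gamma_{1}k_{w}}{4}\Lambda_{\tR}^{2}e_{\tR}-\sum_{i}\frac{\Gamma_{2}}{\alpha_{i}}\left(k_{1}\|z_{i}\|^{2}+z_{i}^{\top}\mu_{i}e_{i}\right).
\]
Now use $|z_{i}^{\top}\mu_{i}e_{i}|\leq\frac{k_{1}}{2}\|z_{i}\|^{2}+\frac{1}{2k_{1}}\|\mu_{i}e_{i}\|^{2}$ and \eqref{eq:ppf} to obtain
\begin{equation}
\dot{H}\leq-c_{1}\rho^{2}+c_{2}\exp(-2\ell t),\label{eq:one}
\end{equation}
where $c_{1},c_{2}>0$ depend only on the design parameters. Thus $H\leq\bar{H}:=H(0)+c_{2}/(2\ell)$. Consequently $E_{\star}$, $\Lambda_{\star}$, $\kappa$, and $\tb_{U}$ are bounded, and $H\asymp\rho^{2}+\|\tb_{U}\|^{2}$.

\emph{Step 2 (half-turns repel).} While $0<\theta<\pi$, the trace of \eqref{eq:Rdot} gives $\dot{\theta}=u^{\top}\omega$. By \eqref{eq:angle},
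\begin{equation}
\dot{\theta}\leq\sqrt{2\bar{H}}-\frac{k_{w}}{4d}\tan\frac{\theta}{2}.\label{eq:two}
\end{equation}
The right side is negative near $\pi$, and $\theta(0)<\pi$, so $\sup\theta<\pi$. Hence $1/\tau_{R}$, $W_{U}$, $\omega$, and $\dot{\hR}$ are bounded. On a bounded time interval the whole right side of \eqref{eq:observer} is then bounded, and the solution remains in a compact subset of the domain. It therefore exists for all $t\geq0$.

By \eqref{eq:angle}, $\tR-\I=O(\rho)$. Since $\Ups$ vanishes on symmetric matrices, $\Ups_{M}$ and $\psi:=\Ups(\tR)$ are $O(\rho)$. So are $z_{i}$ and $W_{U}$. Since $\dot{\psi}=\omega+\Ups(\sk{\omega}(\tR-\I))$, equations \eqref{eq:Rdot} and \eqref{eq:edot} reduce to
\begin{equation}
\begin{aligned}
\hR^{\top}\dot{\psi}&=\tb_{\Omega}+O(\rho),\\
\hR^{\top}\dot{e}_{i}&=\sk{y_{i}}\tb_{\Omega}-\tb_{V}+O(\rho).
\end{aligned}\label{eq:triangular}
\end{equation}

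\emph{Step 3 (one cross term).} The system \eqref{eq:triangular} is triangular in $(\tb_{\Omega},\tb_{V})$, which suggests the vector
\[
\eta=\begin{bmatrix}\hR^{\top}\psi\\ \sk{y_{1}}\hR^{\top}\psi-\hR^{\top}e_{1}\end{bmatrix}.
\]
Assumption \ref{as:bounded}, used here for the first time, makes $y_{i}$ and $\dot{y}_{i}$ bounded. Thus \eqref{eq:triangular} and \eqref{eq:observer} give
\[
\eta=O(\rho),\qquad\dot{\eta}=\tb_{U}+O(\rho),\qquad\dot{\tb}_{U}=O(\rho).
\]
It follows that, for some $c_{3}>0$,
\begin{align*}
\frac{{\rm d}}{{\rm d}t}(\eta^{\top}\tb_{U})&=\|\tb_{U}\|^{2}+O(\rho\|\tb_{U}\|+\rho^{2})\\
&\geq\tfrac{1}{2}\|\tb_{U}\|^{2}-c_{3}\rho^{2}.
\end{align*}
Put $L=H-\varepsilon\eta^{\top}\tb_{U}$, with $\varepsilon>0$ so small that $\varepsilon c_{3}\leq c_{1}/2$ and $L\asymp\rho^{2}+\|\tb_{U}\|^{2}$. By \eqref{eq:one}, there is $a\in(0,2\ell)$ such that
\begin{align}
\dot{L}&\leq-\frac{c_{1}}{2}\rho^{2}-\frac{\varepsilon}{2}\|\tb_{U}\|^{2}+c_{2}\exp(-2\ell t)\nonumber\\
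&\leq-aL+c_{2}\exp(-2\ell t).\label{eq:three}
\end{align}
Integration gives $L=O(\exp(-at))$. Thus $\rho$, $\tb_{U}$, and $H$ decay exponentially, which proves 2)--5).

Finally, $\dot{\hat{\p}}_{i}=O(\rho)$, so $\hat{\p}_{i}$ converges exponentially. By \eqref{eq:ei}, $\tilde{P}$ does too, and $\hat{P}$ is bounded. All other signals have been bounded above, which proves 1).
\end{proof}

\begin{rem}\label{rem:compare}
The hypotheses $n\geq3$ and $\xi_{\star}^{0}\geq e_{\star}(0)$ of \cite{source} were not needed. The proof also covers four points that the original argument leaves open. The term $\mu_{i}e_{i}$, discarded there as vanishing, is kept in \eqref{eq:one}. The denominator $\tau_{R}$ is bounded away from zero by \eqref{eq:two}. Collinear landmarks, for which the $3n\times6$ matrix of \cite{source} loses rank, are allowed. The convergence of $\tilde{P}$, which does not follow merely from $\dot{\tilde{P}}\to0$, is supplied by the rate in \eqref{eq:three}.
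\end{rem}

\begin{rem}
In \cite{source} the adaptation gains are called positive constants and are implemented as multiples of $\I$, as in \eqref{eq:observer}. Symmetric positive definite matrices $\Gamma_{1},\Gamma_{2}$ are also admissible, provided that $\Gamma_{1}$ multiplies both terms of $\dot{\hat{b}}_{\Omega}$ from the left. The same proof applies, up to constants, with $\Gamma={\rm diag}(\Gamma_{1},\Gamma_{2})$ and $H=E_{\tR}+\sum_{i}\|E_{i}\|^{2}/(2\alpha_{i})+\frac{1}{2}\tb_{U}^{\top}\Gamma^{-1}\tb_{U}$.
\end{rem}

\section{Unbounded Trajectories\label{sec:unbounded}}

By Remark \ref{rem:necessary}, conclusion 1) fails whenever $P$ is unbounded. One might read that conclusion as referring to the error signals alone. This section shows that Assumption \ref{as:bounded} cannot be dropped under that reading either, and that only conclusion 5) is then lost.

\begin{prop}\label{prop:unbounded}
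Keep the hypotheses of Theorem \ref{thm:main} except Assumption \ref{as:bounded}.
\begin{enumerate}
\item[(i)] For any landmarks and design parameters, there are a constant-velocity motion, a bias, and an initial estimate for which $\|\tb_{V}(t)\|\geq\frac{1}{2}$ for all $t\geq0$.
\item[(ii)] Every solution exists for all $t\geq0$, the signals $e_{\star}$, $E_{\star}$, $\tb_{U}$, and $W_{U}$ are bounded, and the limits 2)--4) hold, with no rate claimed.
\end{enumerate}
\end{prop}

\begin{proof}
Steps 1 and 2 remain valid. They give existence, the stated bounds, and $\int_{0}^{\infty}\rho^{2}\,{\rm d}t\leq\bar{H}/c_{1}$. Put $Y=\sk{y_{1}}$. Since $\|y_{i}-y_{1}\|=\|\p_{i}-\p_{1}\|$, the bias laws in \eqref{eq:observer} give
\begin{equation}
\dot{\tb}_{\Omega}=Y\dot{\tb}_{V}+g,\qquad\|g\|\leq C\rho,\label{eq:g}
\end{equation}
where $C$ depends only on $\bar{H}$, $M$, the landmarks, and the design parameters.

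(i) Take a unit vector $w$, a number $t_{0}>0$, and the motion $R=\I$, $P=\p_{1}-(t+t_{0})w$. Let $b_{\Omega}=0$, and let $b_{V}$ be a unit vector orthogonal to $w$. Start from the exact pose and map, with $\hat{b}_{U}(0)=0$. Then $H(0)=\frac{1}{2}$, so $\bar{H}$ and $C$ do not depend on $t_{0}$. Since $Y=(t+t_{0})\sk{w}$, equation \eqref{eq:g} gives
\[
w\times(\tb_{V}(t)-b_{V})=\int_{0}^{t}\frac{\dot{\tb}_{\Omega}(s)-g(s)}{s+t_{0}}\,{\rm d}s.
\]
Integrate the first term by parts and apply the Cauchy--Schwarz inequality to the second. The norm of the right side is then at most
\[
\frac{\sqrt{2\bar{H}}}{t_{0}}+C\sqrt{\frac{\bar{H}}{c_{1}t_{0}}},
\]
which is below $\frac{1}{2}$ for large $t_{0}$. As $\|w\times b_{V}\|=1$, this proves (i).

(ii) Let $N=1+\|y_{1}\|^{2}$, $A=(\I+y_{1}y_{1}^{\top})/N$, and $B=Y/N$. By \eqref{eq:skew}, $YA=B$ and $YB=BY=A-\I$. The matrices $A$ and $B$ are bounded, and so are their derivatives, because $\dot{y}_{1}=O(\sqrt{N})$. Define
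\[
\beta=\tb_{\Omega}+B\tb_{V},\qquad\zeta=A\hR^{\top}\psi-B\hR^{\top}e_{1}.
\]
Then $\beta=O(1)$, while $\zeta$ and $Y\zeta$ are $O(\rho)$. By \eqref{eq:triangular} and \eqref{eq:g},
\begin{gather*}
\dot{\zeta}=\beta+O(\rho),\qquad\dot{e}_{i}=\hR Y\beta+O(1),\\
\dot{\beta}=\Gamma_{2}Y\hR^{\top}\bar{z}+O(1).
\end{gather*}
Hence $\frac{{\rm d}}{{\rm d}t}(\zeta^{\top}\beta)=\|\beta\|^{2}+O(\rho)$. Since $\rho$ is square integrable, $J(t)=\int_{t-1}^{t+2}\rho\,{\rm d}s\to0$. Each of the intervals $[t-1,t]$ and $[t+1,t+2]$ contains a time at which $\rho\leq J(t)$. Integrating between these two times shows that $\int_{t}^{t+1}\|\beta\|^{2}{\rm d}s$ is at most a constant multiple of $J(t)$.

Let $K$ be the function \eqref{eq:H} with $\beta$ in place of $\tb_{U}$. Then $K=\frac{1}{2}\|\beta\|^{2}+O(\rho^{2})$, so $\int_{t}^{t+1}K\,{\rm d}s\to0$. Since $Y$ is skew-symmetric,
\[
\dot{K}=\Gamma_{2}\bar{z}^{\top}\hR Y\beta+\Gamma_{2}\beta^{\top}Y\hR^{\top}\bar{z}+O(1)=O(1).
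\]
Thus $K(t)\geq\epsilon>0$ forces $K\geq\epsilon/2$ on a subsequent interval whose length does not depend on $t$. As $K\geq0$, this is impossible for large $t$. Therefore $K\to0$, which gives 2)--4).
\end{proof}

\section{Conclusion\label{sec:conclusion}}

For bounded robot trajectories, the convergence theorem for the SLAM observer of \cite{source} has been reduced to three scalar inequalities. Inequality \eqref{eq:one} keeps the errors inside their performance bounds, \eqref{eq:two} keeps the attitude error away from half-turns, and \eqref{eq:three} gives exponential decay. No restriction on the size of the gains or on the arrangement of the landmarks is needed. Boundedness of the trajectory is necessary for the full theorem. Without it the attitude and landmark errors still vanish, but the translational bias need not be recovered.

\end{document}
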